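\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
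\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Power Method for General Norms via Rank-1 Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many matrix-vector products are needed to approximately maximize
$|x^TAx|$ over the unit ball of an arbitrary norm on $\R^n$. Let $\sC$ be the
cotype~2 constant of the dual norm. We show that $O(\log^4 n)$ products give
approximation ratio $O(\sC^2\log^2(2\sC))$, and that for every norm the ratio
attainable with $r$ products is $\Omega(\sC/(\sqrt r\log n))$. A norm therefore
admits a polylogarithmic ratio with polylogarithmically many products if and
only if $\sC$ is polylogarithmic. Both exponents of $\sC$ are best possible.
Our algorithm learns an ellipsoid adapted to $A$ from rank-1 sketches. It turns
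each sketch into a high-rank update by evaluating the \emph{Hessian of a
smoothed distance function}, and chooses the smoothing by matrix multiplicative
weights. As applications we approximate operator norms between general normed
spaces, and minimize convex quadratics at the accelerated rate in every geometry
whose dual has cotype~2.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\norm{\cdot}$ be a known norm on $\R^n$ with unit ball $B$, and let $A$ be
an unknown symmetric matrix that we can access only through products
$v\mapsto Av$. We wish to approximate
\begin{equation}\label{eq:opt}
  \opt(A):=\max_{x\in B}|x^TAx|,
\end{equation}
and to find a point of $B$ that attains the approximation. When $A$ is the
Hessian of a function, $\opt(A)$ is its local smoothness constant in the given
norm. When $B$ is a product of two balls, the problem includes operator norms
such as the $\ell_p\to\ell_q$ norms.

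For the Euclidean norm, the power method from a random start solves
\eqref{eq:opt} to a constant factor with $O(\log n)$ products \citep{KW92}. For
other norms, the known approximation algorithms typically solve a convex
relaxation built from the entries of $A$, and reading the entries takes $n$
products. We determine the norms for which polylogarithmically many products
give a polylogarithmic approximation ratio.

The answer depends on a classical invariant. Let $\norm{\cdot}_*$ be the dual
norm. Its Gaussian \emph{cotype~2 constant} $\sC=\sC(B)$ is the least number
such that
\begin{equation}\label{eq:cotype}
  \sum_i\norm{y_i}_*^2\le \sC^2\,\E\Big\|\sum_i g_iy_i\Big\|_*^2
\end{equation}
for all finite families $y_i\in\R^n$, where the $g_i$ are independent standard
Gaussians. If $\rho_r(B)$ is the best ratio to which a randomized algorithm can
estimate $\opt(A)$ with $r$ products, we prove that for every norm
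\begin{equation}\label{eq:summary}
  \rho_{O(\log^4 n)}(B)=O\big(\sC^2\log^2(2\sC)\big)
  \qquad\text{and}\qquad
  \rho_r(B)=\Omega\Big(\frac{\sC}{\sqrt r\,\log n}\Big).
\end{equation}
These bounds count products with $A$ only. For an arbitrary norm, the rest of
the computation need not be efficient. For uniformly smooth norms we give a
variant in which it reduces to standard convex subproblems.

\paragraph{The challenge of learning an ellipsoid}
Suppose a change of variables $W$ maps $B$ into the Euclidean ball, and let
$M=W^{-T}AW^{-1}$. Then $\opt(A)\le\op{M}$, and the power method estimates the
right-hand side. The factorization theorem of \citet{Pisier80} shows that for a
suitable $W$ this bound is tight up to a function of $\sC$. However, that $W$
depends on $A$ and has $n^2$ entries, while we will see only
$n\operatorname{polylog}n$ numbers.

To improve a poor choice of $W$ we need a \emph{cut}: a matrix
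$0\preceq Q\preceq I$ whose quadratic form is small on $WB$ and large on the
leading eigenvectors of $M$. We weight those eigenvectors by
$\Sigma=M^q/\tr M^q$, where $q$ is even and of order $\log n$. With $q/2$
products we can form $v\propto M^{q/2}u$ for a Gaussian $u$, which is a sample
from $\normal(0,\Sigma)$. This is the rank-1 sketch of \citet{CDST19}, applied
to the exponent $q\log|M|$. Using the sketch as the cut does not work, since a
cut of rank $k$ has $\inner{Q}{\Sigma}\le k\op{\Sigma}$ and $\op{\Sigma}$ may be
of order $1/n$. We must instead compute a cut of high rank from a few samples.
The regret analysis of \citet{CDST19} does not supply one, because it requires
the gain matrix to be independent of the current sample.

\paragraph{Our approach}
Work in coordinates where $W=I$, and let $K$ be a suitable multiple of $B$. We
use the cut
\[
  Q(v;X)=\nabla^2_v\,\E_h\,\tfrac12\dist(v+h,K)^2,
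\]
where $h$ is Gaussian with covariance proportional to a matrix
$X\in\conv\{xx^T:x\in B\}$. Integrating by parts in $v$ shows that
$\inner{Q}{\Sigma}$ is large on average, unless $v$ tends to be close to $K$. In
the latter case projecting $v$ onto $K$ already solves our problem. Integrating
by parts in $h$ shows that $\inner{Q}{X}$ is small, provided that $h$ tends to
be close to $K/2$. This last condition is our only use of cotype. We need the
cut to be small against all choices of $X$ at once, so we let an online learner
choose $X$ and average the cuts from $O(\log n)$ rounds. The argument uses no
coordinates, symmetry or semidefinite description of the norm.

\paragraph{Application to operator norms}
For a linear map between two normed spaces we obtain a ratio that depends only
on the cotype~2 constants of the target and of the dual of the domain. It is a
universal constant when the domain is an $\ell_p$ or Schatten-$p$ space with
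$p\in[2,\infty]$, or any quotient of one, and the target is an $\ell_q$ or
Schatten-$q$ space with $q\in[1,2]$, or any subspace of one. The commutative and
noncommutative Grothendieck problems are two such cases.

\paragraph{Application to acceleration}
For convex functions that are smooth in $\ell_\infty$ or in the spectral norm,
gradient methods in high dimension cannot substantially improve on the rate
$1/k$ \citep{GN15}. We show that quadratics behave differently. The ellipsoid
that our algorithm finds is a preconditioner, and after $O(\log^4 n)$ initial
gradient evaluations it gives the rate $1/k^2$ in every norm with bounded $\sC$.

\paragraph{Paper outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} describes
the algorithm and proves the upper bound in \eqref{eq:summary}.
Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:smooth}
simplifies the algorithm for smooth norms, Section~\ref{sec:apps} treats the
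applications, and Section~\ref{sec:discussion} lists limitations and open
questions.

\subsection{Related work}\label{sec:related}

\citet{AL17} and \citet{CDST19} showed that sketches of constant rank achieve
the regret of matrix multiplicative weights over the spectrahedron, up to
logarithmic and constant factors respectively. \citet{BDGV26} recently built on
the latter sketch to solve sparse semidefinite programs in sublinear time. We
take from this work the idea of steering a matrix iteration with a few Gaussian
samples that are far too few to estimate the iterate.

\citet{Boyd74} extended the power iteration to $\ell_p$ norms, and his method
underlies practical norm estimators \citep{Higham92}. It has global guarantees
for matrices with nonnegative entries \citep{BV11}. For signed matrices,
approximation guarantees come from relaxations designed for particular norms
\citep{Nesterov98,NRT99,AN06,NRV14,BGGLT18}; see the survey of \citet{KN12}.
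\citet{Tropp09} computes the optimal diagonal change of variables for the cube
by eigenvalue optimization. The nearly linear time solver of \citet{LP19} for
the cube relaxation, which builds on \citet{AK07}, uses the entries of $A$ and
has additive error proportional to $\sum_{ij}|A_{ij}|$. This sum can exceed
$\opt(A)$ by a power of $n$.

The closest work in scope is that of \citet{BLN21}, who identified type~2 and
dual cotype~2 as the relevant invariants for quadratic maximization over general
convex bodies. In their setting $A$ is explicit and the difficulty lies in
accessing $B$. They give polynomial time algorithms from a separation oracle for
an associated set of covariance matrices, and show that a membership oracle for
$B$ does not suffice even under bounded type~2. In our setting the difficulty
lies in accessing $A$, and cotype turns out to be both necessary and sufficient.

Sharp matrix-vector lower bounds are known for Euclidean problems such as
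eigenvector computation \citep{SER18} and linear systems \citep{DEM26}. The
former imply that $\Omega(\log n)$ products are needed already for the Euclidean
ball, and we reuse their description of adaptive queries to a Gaussian matrix.
We know of no earlier upper or lower bound of the form \eqref{eq:summary} for
general norms.

Our tools from Banach space theory are classical. The existence of a good
ellipsoid goes back to \citet{Kwapien72} under type~2 and to \citet{Pisier80}
under dual cotype~2, and Proposition~\ref{prop:gaussian} below adapts Pisier's
smoothing argument. The proof of Theorem~\ref{thm:lower} passes through the weak
cotype~2 condition of \citet{MP86}.

\subsection{Notation}

We assume $n\ge2$. A \emph{body} is a compact convex origin-symmetric set with
nonempty interior. We write $|\cdot|$ for the Euclidean norm, $\dist$ for
Euclidean distance and $\Pi_K$ for Euclidean projection onto $K$. For matrices,
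$\op{\cdot}$ is the Euclidean operator norm and $\inner{Q}{X}=\tr(Q^TX)$. For a
body $B$ we let $\cX(B):=\conv\{xx^T:x\in B\}$, and call an invertible matrix
$W$ \emph{admissible} if $|Wx|\le1$ for all $x\in B$. The Gaussian type~2
constant $\sT(B)$ is the least number such that
$\E\norm{\sum_ig_ix_i}^2\le\sT(B)^2\sum_i\norm{x_i}^2$ for all finite families
$x_i$. We set
\[
  \sL(B):=\min\big\{\sT(B),\ \sC(B)\log(2\sC(B))\big\}.
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and we do not
optimize them. Throughout, $\eps:=10^{-4}$ is a fixed constant.

We use two facts about $v\sim\normal(0,\Sigma)$. First,
$\operatorname{Var}|v|^2\le2(\tr\Sigma)^2$, so $\E|v|^4\le3(\tr\Sigma)^2$.
Second, if $y:\R^n\to\R^n$ is Lipschitz and almost surely differentiable at $v$,
then Gaussian integration by parts \citep{Stein81} gives
\begin{equation}\label{eq:stein}
  \E\inner{v}{y(v)}=\E\inner{\nabla y(v)}{\Sigma}.
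\end{equation}

\section{A power method for general norms}\label{sec:main}

We first state three propositions and derive the upper bound from them. We then
analyze the cut and the iteration that uses it.

\subsection{Approximation guarantees}

The norm enters the analysis through the following statement. It says that a
Gaussian vector with covariance in $\cX(B)$ is close to a moderate multiple of
$B$, in any Euclidean metric dominated by the norm.

\begin{proposition}\label{prop:gaussian}
For every $\eta\in(0,1)$ there is a constant $c_\eta$ with the following
property. Let $B$ be a body and let $W$ be a linear map into a Euclidean space
with $|Wx|\le1$ for $x\in B$. If $X\in\cX(B)$ and $h\sim\normal(0,X)$, then
\[
  \E\dist\big(Wh,\ c_\eta\,\sL(B)\,WB\big)^2\le\eta .
\]
\end{proposition}

The proof is in Appendix~\ref{app:gaussian}. We give a name to the form in which
we use this property, and to the subroutine that we build from it.

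\begin{definition}\label{def:envelope}
A body $K$ is an \emph{envelope} of $B$ if for every admissible $W$ and every
$X\in\cX(B)$, the vector $h\sim\normal(0,X/\eps)$ satisfies
$\E\dist(Wh,\frac12WK)^2\le\eps$.
\end{definition}

\begin{definition}\label{def:cut}
A \emph{cutting procedure} for $(B,K)$ with $T$ samples takes an admissible $W$
and vectors $v_1,\dots,v_T$, and returns a pair $(Q,\mu)$ such that
\[
  0\preceq Q\preceq I\qquad\text{and}\qquad\max_{z\in WB}z^TQz\le\mu\le1 .
\]
Moreover, if the $v_t$ are independent $\normal(0,\Sigma)$ vectors with
$0<\tr\Sigma\le1$, then
\begin{equation}\label{eq:cut}
  \E\mu\le2\eps\qquad\text{and}\qquad
  \E\inner{Q}{\Sigma}\ge\tfrac12\big(\E\dist(v_1,WK)^2-\eps\big).
\end{equation}
\end{definition}

A cutting procedure sees only the samples. It has no other access to $\Sigma$ or
to $A$.

\begin{proposition}\label{prop:cut}
If $K$ is an envelope of $B$, then there is a cutting procedure for $(B,K)$ with
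$O(\log n)$ samples.
\end{proposition}

\begin{proposition}\label{prop:outer}
Suppose $(B,K)$ has a cutting procedure with $T\ge1$ samples. There is a
randomized algorithm that, for every symmetric $A$, uses $O(T\log^3n)$ products
and returns $x,x'\in K$ and $P\succeq0$ such that, with probability at least
$0.9$,
\[
  -P\preceq A\preceq P\qquad\text{and}\qquad
  \max_{z\in B}z^TPz\le20\,\inner{x'}{Ax}.
\]
If $A\ne0$, then $P\succ0$ on this event.
\end{proposition}

We prove these in Sections~\ref{sec:cut} and~\ref{sec:outer}. Together they give
our main result.

\begin{theorem}\label{thm:main}
For every body $B\subset\R^n$ there is a randomized algorithm that, for every
symmetric $A$, uses $O(\log^4n)$ products and returns $\hat x\in B$ and
$P\succeq0$ such that, with probability at least $0.9$,
\[
  -P\preceq A\preceq P\qquad\text{and}\qquad
  \opt(A)\le\max_{z\in B}z^TPz\le\rho\,|\hat x^TA\hat x|,
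  \qquad\text{where }\rho=O\big(\sL(B)^2\big).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:gaussian} with $\eta=\eps^2$, the body $K=LB$ with
$L=2\eps^{-1/2}c_\eta\sL(B)$ is an envelope of $B$. Obtain $x,x',P$ from
Propositions~\ref{prop:cut} and~\ref{prop:outer}. The points
$z_\pm=(x\pm x')/(2L)$ lie in $B$ and satisfy
$z_+^TAz_+-z_-^TAz_-=\inner{x'}{Ax}/L^2$. With two more products we select
$\hat x\in\{z_+,z_-\}$ such that $|\hat x^TA\hat x|\ge\inner{x'}{Ax}/(2L^2)$.
The claim follows with $\rho=40L^2$.
\end{proof}

The algorithm knows the value $|\hat x^TA\hat x|$. Keeping the best of
$O(\log(1/\delta))$ runs therefore gives a $\rho$-approximate maximizer with
probability at least $1-\delta$.

\subsection{Analyzing the cut}\label{sec:cut}

Fix an admissible $W$ and rename $WB$ and $WK$ as $B$ and $K$. Every
$X\in\cX(B)$ now has $\tr X\le1$, and $h\sim\normal(0,X/\eps)$ satisfies
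$\E\dist(h,K/2)^2\le\eps$. For positive definite $X\in\cX(B)$ define
\begin{equation}\label{eq:Q}
  Q(v;X):=\nabla_v^2\,\E_h\,\tfrac12\dist(v+h,K)^2,\qquad
  h\sim\normal(0,X/\eps).
\end{equation}
The function $w\mapsto\frac12\dist(w,K)^2$ is convex, and its gradient
$w-\Pi_Kw$ is $1$-Lipschitz. Its Gaussian average is smooth and inherits both
properties, so $0\preceq Q(v;X)\preceq I$.

\begin{lemma}\label{lem:hessian}
Let $X\in\cX(B)$ be positive definite, and let $v\sim\normal(0,\Sigma)$ with
$\tr\Sigma\le1$. Then
\[
  \E\inner{Q(v;X)}{\Sigma}\ge\tfrac12\big(\E\dist(v,K)^2-\eps\big)
  \qquad\text{and}\qquad
  \E\inner{Q(v;X)}{X}\le\eps .
\]
\end{lemma}

\begin{proof}
Draw $h$ independently of $v$, and let $p=\Pi_K(v+h)$ and $y=v+h-p$. Applying
\eqref{eq:stein} once in $v$ and once in $h$ gives
\begin{equation}\label{eq:two-steins}
  \E\inner{Q(v;X)}{\Sigma}=\E\inner{y}{v}
  \qquad\text{and}\qquad
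  \E\inner{Q(v;X)}{X}=\eps\,\E\inner{y}{h}.
\end{equation}
The optimality condition for the projection says that
$\sigma:=\inner{y}{p}=\max_{z\in K}\inner{y}{z}$, and in particular
$\sigma\ge0$. Let $e=h-\Pi_{K/2}h$, so that $\E|e|^2\le\eps$. Since $v+h=y+p$
and $h-e\in K/2$, we have
\begin{equation}\label{eq:pointwise}
  \inner{y}{v}+\inner{y}{h}=|y|^2+\sigma
  \qquad\text{and}\qquad
  \inner{y}{h}\le\tfrac12\sigma+|y||e| .
\end{equation}
Subtracting the second relation from the first yields
\[
  \inner{y}{v}\ge|y|^2-|y||e|\ge\tfrac12\big(|y|^2-|e|^2\big).
\]
By Jensen's inequality in $h$, we have
$\E|y|^2=\E\dist(v+h,K)^2\ge\E\dist(v,K)^2$. This proves the first claim.
Eliminating $\sigma$ from \eqref{eq:pointwise} instead yields
\[
  \inner{y}{h}\le\inner{y}{v}+2|y||e|-|y|^2
  \le\tfrac14\big(|v|+2|e|\big)^2\le\tfrac12|v|^2+2|e|^2 .
\]
Hence $\E\inner{y}{h}\le\frac12+2\eps\le1$, and the second claim follows from
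\eqref{eq:two-steins}.
\end{proof}

The lemma controls $Q(v;X)$ only against the matrix $X$ that defines it. We
cannot optimize $X$ after seeing $v$, because the first identity in
\eqref{eq:two-steins} would then fail. We therefore choose $X$ from earlier
samples, by matrix multiplicative weights restricted to $\cX(B)$.

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Let $H(X)$ be the von Neumann entropy of the unit-trace matrix
$\diag(X,1-\tr X)$. Set $T=\lceil4\log(n+1)/\eps^2\rceil$, and for
$t=1,\dots,T$ let
\[
  X_t=\argmax_{X\in\cX(B)}\Big\{\frac\eps2\sum_{i<t}\inner{Q_i}{X}+H(X)\Big\}
  \qquad\text{and}\qquad Q_t=Q(v_t;X_t).
\]
The set $\cX(B)$ contains a positive definite matrix of trace less than $1$, and
$H$ has infinite slope in its direction at any singular $X$. Thus $X_t\succ0$
and $Q_t$ is well defined. The procedure returns
\[
  Q=\frac1T\sum_{t=1}^TQ_t\qquad\text{and}\qquad
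  \mu=\max_{z\in B}z^TQz=\max_{X\in\cX(B)}\inner{Q}{X}.
\]
Clearly $0\preceq Q\preceq I$ and $\mu\le1$.

The function $H$ takes values in $[0,\log(n+1)]$, and it is $1$-strongly concave
in the trace norm by the quantum Pinsker inequality. As $\op{Q_t}\le1$, the
regret bound for Follow the Regularized Leader
\citep[Theorem~2.11]{Shalev12}, which holds for every sequence of gains, gives
\[
  \mu\le\frac1T\sum_{t=1}^T\inner{Q_t}{X_t}+\frac{2\log(n+1)}{\eps T}+\frac\eps2
  \le\frac1T\sum_{t=1}^T\inner{Q_t}{X_t}+\eps .
\]
The matrix $X_t$ is a function of $v_1,\dots,v_{t-1}$, so
Lemma~\ref{lem:hessian} applies to $v_t$ conditionally on these samples.
Averaging its two conclusions over $t$ gives \eqref{eq:cut}.
\end{proof}

\subsection{Analyzing the change of variables}\label{sec:outer}

One product with a Gaussian vector almost surely detects whether $A=0$, in which
case we return zeros. We now assume $A\ne0$. The iteration starts from an
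admissible $W_1$ such that $W_1B$ contains the Euclidean ball of radius $1/R$.
John's theorem provides one with $R=\sqrt n$, and any $R$ polynomial in $n$
serves equally well.

\begin{algorithm}\label{alg}
Let $q$ be the least power of two with $q\ge2\log_2n$, and let
$S=\lceil2(\log n+2q\log R)/\eps\rceil$. For $s=1,\dots,S$, write
$M_s=W_s^{-T}AW_s^{-1}$ and do the following.
\begin{enumerate}
\item Let $\tau_s$ be $\frac32$ times the average of $|M_s^{q/2}u|^2$ over
$18/\eps$ independent standard Gaussian vectors $u$. Write
$\Sigma_s=M_s^q/\tau_s$.
\item Draw $T$ new sketches $\tau_s^{-1/2}M_s^{q/2}u\sim\normal(0,\Sigma_s)$.
Pass them and $W_s$ to the cutting procedure, which returns $(Q_s,\mu_s)$.
\item Set
$\displaystyle W_{s+1}=\Big(\frac{I+Q_s/q}{1+\mu_s/q}\Big)^{1/2}W_s$.
\end{enumerate}
After the loop, draw $s$ uniformly from $\{1,\dots,S\}$, a new sketch
$v\sim\normal(0,\Sigma_s)$, and a uniformly random unit vector $u$. With
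$\ell=\lceil\log_2(10^5\sqrt n)\rceil$, return
\[
  x=W_s^{-1}\Pi_{W_sK}\,v,\qquad
  x'\in\argmax_{z\in K}\inner{z}{Ax},\qquad
  \lambda=2|M_s^\ell u|^{1/\ell},\qquad
  P=\lambda W_s^TW_s .
\]
\end{algorithm}

The matrices $W_s$ are explicit, so a product with $M_s$ costs one product with
$A$. The matrices $M_s$ and $\Sigma_s$ are never formed. One run uses
$O(STq)=O(T\log^3n)$ products. Each $W_s$ is admissible by induction, since
$z\in W_sB$ implies $z^T(I+Q_s/q)z\le1+\mu_s/q$.

Let $\cE_s$ be the event that $\frac12\le\tr\Sigma_s\le1$. Chebyshev's
inequality gives $\P(\cE_s)\ge1-\eps$. Define
\[
  \Delta_s:=\E_{v\sim\normal(0,\Sigma_s)}\dist(v,W_sK)^2 ,
\]
which is a function of $W_s$ and $\tau_s$. We first show that $\Delta_s$ is
small in a typical round.

\begin{lemma}\label{lem:potential}
$\frac1S\sum_{s=1}^S\E[\Delta_s\I_{\cE_s}]\le15\eps$.
\end{lemma}

\begin{proof}
Let $\Phi_s=\tr M_s^q$. Admissibility gives
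$\Phi_s\ge\op{M_s}^q\ge\opt(A)^q>0$. The choice of $W_1$ gives
$\op{M_1}\le R^2\opt(A)$. Consequently
\begin{equation}\label{eq:range}
  \log\Phi_1-\log\Phi_{S+1}\le\log n+2q\log R\le\eps S/2 .
\end{equation}
We have $M_{s+1}=D^{1/2}M_sD^{1/2}$ for $D=(1+\mu_s/q)(I+Q_s/q)^{-1}$. For
symmetric matrices $D,M$ and $q$ a power of two, $\tr(DM)^q\le\tr(D^qM^q)$; this
is the inequality behind the Golden--Thompson theorem
\citep[Section~IX.3]{Bhatia97}. Since $0\preceq Q_s\preceq I$, we also have
$D^q\preceq e^{\mu_s}(I+Q_s)^{-1}\preceq e^{\mu_s}(I-Q_s/2)$. Using
$M_s^q\succeq0$ and $\log(1-t)\le-t$, we obtain
\[
  \log\Phi_{s+1}-\log\Phi_s\le\mu_s-\tfrac12\inner{Q_s}{M_s^q/\Phi_s}.
\]
The right-hand side never exceeds $1$. On $\cE_s$ we have
$M_s^q/\Phi_s\succeq\Sigma_s$, and \eqref{eq:cut} applies conditionally on $W_s$
and $\tau_s$. Therefore
\[
  \E[\log\Phi_{s+1}-\log\Phi_s]
  \le\eps+2\eps+\tfrac14\eps-\tfrac14\E[\Delta_s\I_{\cE_s}].
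\]
Summing over $s$ and using \eqref{eq:range} bounds the average of
$\E[\Delta_s\I_{\cE_s}]$ by $13\eps+2\eps$.
\end{proof}

Next we show that projecting the final sketch onto $K$ preserves a constant
fraction of the leading eigenvalue.

\begin{lemma}\label{lem:round}
With probability at least $0.0012$, the output of Algorithm~\ref{alg} satisfies
$\inner{x'}{Ax}\ge\op{M_s}/10$.
\end{lemma}

\begin{proof}
Condition on $s$, $W_s$ and $\tau_s$, and suppose that $\cE_s$ holds. Put
$N=M_s/\op{M_s}$ and $v'=Nv$. Let $p$ and $p'$ be the projections of $v$ and
$v'$ onto $W_sK$, and let $Z=\inner{p'}{Np}$. Since $W_s^{-1}p'\in K$, the
choice of $x'$ gives $\inner{x'}{Ax}\ge Z\op{M_s}$. Because $0\in W_sK$, we have
$|p|\le|v|$ and $|p'|\le|v'|\le|v|$. Hence $|Z|\le|v|^2$ and
\[
  Z=|v'|^2-\inner{v'-p'}{Nv}-\inner{p'}{N(v-p)}
  \ge|v'|^2-|v|\big(|v'-p'|+|v-p|\big).
\]
The covariance of $v'$ is $N^2\Sigma_s\preceq\Sigma_s$, so $v$ is distributed as
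$v'$ plus an independent centered Gaussian. Jensen's inequality then gives
$\E|v'-p'|^2\le\E|v-p|^2=\Delta_s$. H\"older's inequality and
$\tr N^{q+2}\ge1$ give
\[
  \tr N^q\le n^{2/(q+2)}\big(\tr N^{q+2}\big)^{q/(q+2)}\le2\tr N^{q+2},
\]
and so $\E|v'|^2\ge\frac12\tr\Sigma_s\ge\frac14$. By Cauchy--Schwarz, the
conditional moments of $Z$ satisfy $\E Z\ge\frac14-2\sqrt{\Delta_s}$ and
$\E Z^2\le3$.

Now remove the conditioning, and let $\bar Z=Z\,\I_{\cE_s}$. By
Lemma~\ref{lem:potential},
$\E\bar Z\ge\frac14(1-\eps)-2\sqrt{15\eps}\ge0.16$. On the other hand,
$\E\bar Z\le0.1+\sqrt{3\,\P(\bar Z>0.1)}$. It follows that
$\P(\bar Z>0.1)\ge0.0012$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
We always have $\lambda\le2\op{M_s}$. We have $\lambda\ge\op{M_s}$ unless the
component of $u$ along a leading eigenvector has magnitude below $2^{-\ell}$,
which happens with probability at most $2^{-\ell}\sqrt n\le10^{-5}$. When
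$\lambda\ge\op{M_s}$, the identity $A=W_s^TM_sW_s$ shows that
$-P\preceq A\preceq P$ and $P\succ0$. Admissibility gives
$\max_{z\in B}z^TPz\le\lambda$.

Run Algorithm~\ref{alg} independently $3000$ times and keep the run with the
largest ratio $\inner{x'}{Ax}/\lambda$. With probability at least $0.97$, every
run has $\lambda\ge\op{M_s}$. By Lemma~\ref{lem:round}, with probability at
least $1-e^{-3.6}\ge0.97$ some run has ratio at least $1/20$. When both events
occur, the selected run has the required properties.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Our lower bounds hold even when only the value $\opt(A)$ is required. For
$r,\rho\ge1$, an \emph{$(r,\rho)$-estimator} for $B$ is a randomized algorithm
that, for every symmetric $A$, makes at most $r$ adaptively chosen products and
outputs a number in $[\opt(A)/\rho,\opt(A)]$ with probability at least $2/3$.
Theorem~\ref{thm:main} gives an $(O(\log^4n),O(\sL(B)^2))$-estimator. The next
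theorem shows that large cotype is an obstruction for each individual norm.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, for every body $B\subset\R^n$, every
$(r,\rho)$-estimator satisfies $\rho\sqrt r\ge c\,\sC(B)/\log n$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, extracts from \eqref{eq:cotype} a family
of functionals $u_j$ of comparable norm whose Gaussian combinations are short.
A random form $\sum_{ij}G_{ij}u_iu_j^T$ is then small on $B$, yet it hides a
much larger term $\lambda u_Ju_J^T$ at a random index $J$. Combining
Theorems~\ref{thm:main} and~\ref{thm:lower} gives the characterization.

\begin{corollary}\label{cor:dichotomy}
A sequence of bodies $B_n\subset\R^n$ admits $(r,\rho)$-estimators with
$r,\rho\le(\log n)^{O(1)}$ if and only if $\sC(B_n)\le(\log n)^{O(1)}$. The same
equivalence holds with $n^{o(1)}$ in place of $(\log n)^{O(1)}$.
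\end{corollary}

For example, the $\ell_p$ ball has $\sC=O(1)$ when $p\ge2$, and
$\sC\ge c_p\,n^{1/p-1/2}$ when $1<p<2$. So a constant ratio costs
polylogarithmically many products for $p\ge2$, and polynomially many for each
fixed $p<2$.

The upper bound is quadratic in $\sC$ and the lower bound is linear. Both
behaviors occur. For the $\ell_1$ ball, $\sC=\Omega(\sqrt{n/\log n})$ and
$\opt(A)$ is within a factor $2$ of $\max_{ij}|A_{ij}|$. Products with
$O(\log n)$ Gaussian vectors estimate the Euclidean norms of all rows of $A$,
which gives ratio $O(\sqrt n)$. Hence Theorem~\ref{thm:lower} is tight for this
ball up to logarithmic factors. In Appendix~\ref{app:tight} we construct bodies
at the other extreme.

\begin{theorem}\label{thm:tight}
There is a universal $c>0$ such that the following holds whenever
$\Lambda\ge2$, $r\ge1$ and $r\Lambda^4\le cn$. There is a body $B\subset\R^n$
with $\sC(B)\le\Lambda$ and $\sT(B)\le\Lambda$ for which every
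$(r,\rho)$-estimator has $\rho\ge\Lambda^2/30$.
\end{theorem}

For these bodies the ratio in Theorem~\ref{thm:main} is optimal up to a constant
factor, even among algorithms that make $cn/\Lambda^4$ products.

\section{Computing the cut for smooth norms}\label{sec:smooth}

The procedure of Section~\ref{sec:cut} optimizes over $\cX(B)$, which can be
computationally hard. If the norm is uniformly smooth, a single Hessian is
already small on all of $B$ and the online learner is unnecessary. Call the norm
\emph{$\kappa$-smooth} if $f=\frac12\norm{\cdot}^2$ is twice continuously
differentiable away from $0$ and $h^T\nabla^2f(z)h\le\kappa\norm{h}^2$ for all
$h$ and all $z\ne0$.

\begin{theorem}\label{thm:smooth}
Suppose the norm is $\kappa$-smooth, and that we are given $W_1$ as in
Section~\ref{sec:outer} with $R$ polynomial in $n$. Then the conclusion of
Theorem~\ref{thm:main} holds with $\rho=O(\kappa)$ and $O(\log^3n)$ products.
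Apart from linear algebra on $n\times n$ matrices, the algorithm evaluates
$\nabla^2f$ and minimizes $f$ plus a convex quadratic $O(\log^2n)$ times, and
minimizes a convex quadratic or linear function over $B$ a constant number of
times.
\end{theorem}

\begin{proof}
We give a cutting procedure with one sample for $K=(\sqrt\kappa/\eps)B$. The
result then follows from Proposition~\ref{prop:outer}, as in the proof of
Theorem~\ref{thm:main}. Smoothness is invariant under linear changes of
variables, so we may take $W=I$. Let $\gamma=\eps/\kappa$ and
\[
  d(v)=\min_z\Big\{\tfrac12|v-z|^2+\gamma f(z)\Big\},
\]
with minimizer $z=z(v)$. The gradient $\nabla d(v)=v-z(v)$ is $1$-Lipschitz, and
$v=z+\gamma\nabla f(z)$. For $v\ne0$ we have $z\ne0$, and the inverse function
theorem gives
\[
  Q:=\nabla^2d(v)=I-\big(I+\gamma\nabla^2f(z)\big)^{-1}.
\]
(For $v=0$, set $Q=0$.) Thus $0\preceq Q\preceq I$ and
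$Q\preceq\gamma\nabla^2f(z)$, so we may return $Q$ together with $\mu=\eps$.

The function $d$ is homogeneous of degree two. By \eqref{eq:stein} and Euler's
identity, $\E\inner{Q}{\Sigma}=\E\inner{v}{\nabla d(v)}=2\E d(v)$. If $z\in K$,
then $\dist(v,K)^2\le2d(v)$. Otherwise $2d(v)\ge\gamma\norm{z}^2\ge1/\eps$, and
\[
  \dist(v,K)^2\le|v|^2\le\frac1\eps+\frac\eps4|v|^4\le2d(v)+\frac\eps4|v|^4 .
\]
Taking expectations gives $\E\inner{Q}{\Sigma}\ge\E\dist(v,K)^2-\eps$. Since
$\inner{Q}{\Sigma}\ge0$, this implies \eqref{eq:cut}.
\end{proof}

The $\ell_p$ and Schatten-$p$ norms are $(p-1)$-smooth for $2\le p<\infty$
\citep{BCL94}, as are norms of the form $(\sum_{i\le m}|F_ix|^p)^{1/p}$. Taking
$p$ of order $\log m$ in the last example gives ratio $O(\log m)$ over an
intersection of $m\ge2$ centered ellipsoids. This is the order that
\citet{NRT99} obtain by semidefinite programming with full access to $A$.

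\section{Applications}\label{sec:apps}

\subsection{Operator norms}

For bodies $B_1\subset\R^n$ and $B_2\subset\R^m$ and a matrix
$A\in\R^{m\times n}$, let
$\norm{A}:=\max\{y^TAx: x\in B_1,\ y\in B_2\}$. This is the operator norm when
$B_1$ is the unit ball of the domain and $B_2$ is the dual unit ball of the
target.

\begin{corollary}\label{cor:operator}
With $O(\log^4(n+m))$ products with $A$ and $A^T$, one can find $x\in B_1$ and
$y\in B_2$ such that, with probability at least $0.9$,
\[
  \norm{A}\le O\big(\sL(B_1)\,\sL(B_2)\big)\cdot y^TAx .
\]
\end{corollary}

\begin{proof}
Let $B=B_1\times B_2$, $\eta=\eps^2/4$ and $L_i=2\eps^{-1/2}c_\eta\sL(B_i)$. We
claim that $K=L_1B_1\times L_2B_2$ is an envelope of $B$. Let
$W=[W^{(1)}\ W^{(2)}]$ be admissible, let $X\in\cX(B)$, and let
$h=(h_1,h_2)\sim\normal(0,X/\eps)$. The diagonal blocks of $X$ lie in $\cX(B_1)$
and $\cX(B_2)$, and $|W^{(i)}x|\le1$ on $B_i$. Proposition~\ref{prop:gaussian}
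therefore gives
\[
  \E\dist\big(Wh,\tfrac12WK\big)^2
  \le2\sum_{i=1}^2\E\dist\big(W^{(i)}h_i,\tfrac12L_iW^{(i)}B_i\big)^2
  \le4\eta/\eps=\eps .
\]
Apply Propositions~\ref{prop:cut} and~\ref{prop:outer} to the symmetric matrix
$\bigl(\begin{smallmatrix}0&A^T\\A&0\end{smallmatrix}\bigr)$, whose quadratic
form has maximum $2\norm{A}$ on $B$. We obtain $(x,y),(x',y')\in K$ with
$\inner{y'}{Ax}+\inner{y}{Ax'}\ge\norm{A}/10$. Keep the pair that gives the
larger of the two terms, and divide its vectors by $L_1$ and $L_2$.
\end{proof}

The spaces $L_q$ and Schatten-$q$ with $q\in[1,2]$ have uniformly bounded
cotype~2 constants \citep{TJ74,Pisier86}. Cotype passes to subspaces, and the
dual of a quotient is a subspace of the dual. This gives the examples listed in
the introduction.

\subsection{Accelerated minimization of quadratics}

\begin{corollary}\label{cor:accel}
Let $F(x)=\frac12x^TAx-b^Tx$, where $0\le x^TAx\le\beta\norm{x}^2$ for all $x$.
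Let $\mathcal{Z}$ be a known closed convex set containing $0$, and let $x^\star$
minimize $F$ over $\mathcal{Z}$. With $k+O(\log^4n)$ evaluations of $\nabla F$,
one can find $x_k\in\mathcal{Z}$ such that, with probability at least $0.9$,
\[
  F(x_k)-F(x^\star)=O\Big(\frac{\sL(B)^2\,\beta\,\norm{x^\star}^2}{k^2}\Big).
\]
\end{corollary}

\begin{proof}
Gradients give products, since $Av=\nabla F(v)-\nabla F(0)$. If $A=0$, then $F$
is known and we minimize it directly. Otherwise Theorem~\ref{thm:main} gives
$P\succ0$ with $A\preceq P$ and $x^TPx\le\rho\beta\norm{x}^2$ for all $x$. The
function $F$ is $1$-smooth in the Euclidean norm defined by $P$. In that norm,
$k$ steps of the accelerated projected gradient method started at $0$ have error
at most $2\inner{x^\star}{Px^\star}/k^2$ \citep{BT09}.
\end{proof}

For $\ell_p$ and Schatten-$p$ norms with $2<p\le\infty$, the corollary gives the
rate $k^{-2}$ with a universal constant. For general smooth convex functions in
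these norms and in high dimension, no method improves on $k^{-1-2/p}$ by more
than logarithmic factors, even with randomization \citep{GN15,DG20}. Thus, for
randomized methods, quadratics are polynomially easier than general smooth
functions in all of these geometries. In the Euclidean norm the two classes have
the same optimal rate.

\section{Discussion}\label{sec:discussion}

We close with four questions that our results leave open.

\paragraph{Running time}
Theorem~\ref{thm:main} bounds products with $A$, and by the results of
\citet{BLN21} it cannot be made efficient from a membership oracle alone.
Theorem~\ref{thm:smooth} needs only convex subproblems, but it treats them as
solved exactly and it stores a dense change of variables. We do not know whether
every smooth norm admits an algorithm with nearly linear memory and
polylogarithmically many calls to a linear optimization oracle.

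\paragraph{The ratio for a given norm}
Up to logarithmic factors, the best ratio with polylogarithmically many products
lies between $\sC$ and $\sC^2$, and both ends are attained. Determining it for
each norm requires a finer invariant. The same is true of a converse to
Corollary~\ref{cor:operator} for unrelated bodies $B_1$ and $B_2$: the
$\ell_1\to\ell_2$ norm is easy to estimate, although the $\ell_1$ ball has large
$\sC$.

\paragraph{The number of products}
The Euclidean case needs $\Theta(\log n)$ products. We use $O(\log^2n)$ updates,
$O(\log n)$ sketches per update and $O(\log n)$ products per sketch. We know of
no lower bound showing that bounded cotype requires more than the Euclidean
case.

\paragraph{One-sided curvature}
We maximize $|x^TAx|$. Nonconvex optimization often calls for a direction of
negative curvature even when the positive curvature is much larger. The Lanczos
method finds one at a cost that grows with the square root of the ratio between
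the two. A comparable guarantee for norms of type~2 would be useful.

\appendix

\section{Proof of Proposition~\ref{prop:gaussian}}\label{app:gaussian}

Write $X=\sum_{i=1}^kx_ix_i^T$ with $\sum_i\norm{x_i}^2\le1$, and realize $h$ as
$\sum_ig_ix_i$ for a standard Gaussian $g\in\R^k$. Since $|Wx|\le\norm{x}$, we
have $\E|Wh|^2\le1$ and $\E|Wh|^4\le3$. It suffices to construct a random vector
$\Psi=\Psi(g)$ such that
\begin{equation}\label{eq:psi}
  \E|W(\Psi-h)|^2\le\eta/2\qquad\text{and}\qquad
  \big(\E\norm{\Psi}^2\big)^{1/2}\le a:=c'_\eta\,\sL(B).
\end{equation}
Indeed, the event $\norm{\Psi}>4a/\eta$ has probability at most $\eta^2/16$. We
compare $Wh$ with $0$ on this event and with $W\Psi$ outside it. By
Cauchy--Schwarz,
\[
  \E\dist\big(Wh,(4a/\eta)WB\big)^2\le\eta/2+\sqrt3\,\eta/4\le\eta .
\]

If $\sL(B)=\sT(B)$, then $\Psi=h$ satisfies \eqref{eq:psi}. Otherwise we follow
the method of \citet{Pisier80}; see also \citet{Pisier86}. Let
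$\sC=\sC(B)\ge1$. Consider the space of square-integrable functions of $g$ with
values in $(\R^n,\norm{\cdot}_*)$. On its subspace of linear functions, the
functional $\sum_ig_iy_i\mapsto\sum_i\inner{y_i}{x_i}$ has norm at most $\sC$,
by Cauchy--Schwarz and \eqref{eq:cotype}. The Hahn--Banach theorem extends it to
the whole space. The extension is represented by a function $F=F(g)$ with
\[
  \E\norm{F}^2\le\sC^2\qquad\text{and}\qquad\E[g_iF]=x_i\ \text{ for all }i.
\]
In the Hermite expansion $F=\sum_{j\ge0}F_j$, the term of degree one is
therefore $F_1=h$.

We now suppress the other degrees. For $|t|\le1$ and an independent copy $g'$ of
$g$, let $U_tF(g)=\E_{g'}F(tg+\sqrt{1-t^2}\,g')$. Then $U_tF=\sum_jt^jF_j$, and
Jensen's inequality gives $\E\norm{U_tF}^2\le\sC^2$. By Bernstein's inequality,
every polynomial $p$ of degree at most $N$ satisfies
$|p'(0)|\le2N\max_{|t|\le1/2}|p(t)|$. By Hahn--Banach again, there is a signed
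measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2N$, with
$\int p\,d\nu=p'(0)$ for all such $p$. Define
\[
  \Psi=\int U_tF\,d\nu(t)=h+\sum_{j>N}m_jF_j,\qquad
  \text{where }|m_j|=\Big|\int t^j\,d\nu(t)\Big|\le N2^{-N}.
\]
The triangle inequality gives $(\E\norm{\Psi}^2)^{1/2}\le2N\sC$. The terms
$WF_j$ are orthogonal, so
\[
  \E|W(\Psi-h)|^2\le(N2^{-N})^2\,\E|WF|^2\le(N2^{-N}\sC)^2 .
\]
Taking $N=\lceil c''_\eta\log(2\sC)\rceil$ with $c''_\eta$ large enough
establishes \eqref{eq:psi}. \qed

\section{Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first find the functionals from which the hard instance is built.

\begin{lemma}\label{lem:block}
For every body $B\subset\R^n$ there are $k\ge1$, $b>0$ and
$U\in\R^{n\times k}$ such that $b\sqrt k\ge\sC(B)/(3\log_2(2n))$ and
\[
  \norm{Ue_j}_*\ge b\ \text{ for all }j,\qquad
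  \norm{U\phi}_*\le\sqrt2\,b\,|\phi|\ \text{ for all }\phi,\qquad
  \E\norm{Ug}_*\le1 .
\]
\end{lemma}

\begin{proof}
By the definition of $\sC=\sC(B)$, there is a matrix $Y$ with $n$ rows such that
$\E\norm{Yg}_*^2=1$ and $\sum_i\norm{Ye_i}_*^2\ge\sC^2/4$. The space
$(\ker Y)^\perp$ has dimension at most $n$. Choose an orthonormal basis of it
greedily, letting $\phi_j$ maximize $\norm{Y\phi}_*$ among its unit vectors
orthogonal to $\phi_1,\dots,\phi_{j-1}$. The numbers $b_j=\norm{Y\phi_j}_*$ are
nonincreasing. Let $m$ maximize $\sqrt j\,b_j$, and put $b=b_m$.

Let $P_s$ be the orthogonal projection onto the span of the $\phi_j$ with
$2^s\le j<2^{s+1}$. Then $Y=\sum_sYP_s$, with at most $\log_2(2n)$ terms, and
Minkowski's inequality gives
\[
  \frac{\sC}2\le\sum_s\Big(\sum_i\norm{YP_se_i}_*^2\Big)^{1/2}
  \le\sum_sb_{2^s}\,2^{s/2}\le b\sqrt m\,\log_2(2n).
\]
Let $U$ have columns $Y\phi_j$ for $m/2<j\le m$, so that $k\ge m/2$. The bounds
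on $b\sqrt k$ and on the columns follow. If $j_0$ is the least of these indices,
then $\norm{U\phi}_*\le b_{j_0}|\phi|$, and
$b_{j_0}\le b\sqrt{m/j_0}\le\sqrt2\,b$. Finally, $Yg$ is distributed as $Ug$
plus an independent centered Gaussian, so $\E\norm{Ug}_*\le1$ by Jensen's
inequality.
\end{proof}

Let $\Gamma$ be a $k\times k$ matrix of independent standard Gaussians, and let
$G=(\Gamma+\Gamma^T)/\sqrt2$. Let $J$ be uniform on $\{1,\dots,k\}$, set
$\lambda=\frac15\sqrt{k/r}$, and consider
\[
  A_0=UGU^T\qquad\text{and}\qquad A_1=U(G+\lambda e_Je_J^T)U^T .
\]

\paragraph{The two values are far apart}
The symmetric set $Z=U^TB$ has Euclidean radius at most $\sqrt2\,b$ and Gaussian
width $\E\max_{z\in Z}\inner{g}{z}\le1$. Chevet's inequality
\citep[Theorem~3.20]{LT91} bounds $\E\max_{z,z'\in Z}z^T\Gamma z'$ by twice the
product of these two quantities. Hence $\E\opt(A_0)\le4b$. By Markov's
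inequality, with probability at least $0.9$ we have
\begin{equation}\label{eq:gap}
  \opt(A_0)\le40b\qquad\text{and}\qquad
  \opt(A_1)\ge\lambda\norm{Ue_J}_*^2-\opt(A_0)\ge\lambda b^2-40b .
\end{equation}

\paragraph{The two transcripts are close}
Give the algorithm product access to the middle factor, $G$ or
$G+\lambda e_Je_J^T$, from which it can simulate products with $A_0$ or $A_1$.
Fix its internal randomness. We may assume that its queries $w_1,w_2,\dots$ are
orthonormal. Let $P$ project onto the orthogonal complement of
$w_1,\dots,w_{t-1}$. By symmetry of the matrix, the earlier answers determine
all of the $t$th answer except its image under $P$. By rotation invariance of
$G$, the conditional law of this image given the past is
$\normal(0,P+w_tw_t^T)$ in the first case \citep[cf.][]{SER18}. When $J=j$ in
the second case, it is the same law shifted by $\lambda\inner{w_t}{e_j}Pe_j$.
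The Kullback--Leibler divergence between these laws is at most
$\lambda^2\inner{w_t}{e_j}^2/2$.

Let $\P_0$ and $\P_1$ be the laws of the transcript in the two cases. Convexity
and the chain rule give
\[
  \mathrm{KL}(\P_0\,\|\,\P_1)
  \le\frac1k\sum_{j=1}^k\sum_t\frac{\lambda^2}2\,\E_0\inner{w_t}{e_j}^2
  \le\frac{\lambda^2r}{2k}=\frac1{50}.
\]
By Pinsker's inequality, their total variation distance is at most $0.1$.

\paragraph{Conclusion}
Suppose $\lambda b^2-40b>40\rho b$. By \eqref{eq:gap}, an $(r,\rho)$-estimator
outputs more than $40b$ with probability at most $\frac13+0.1$ on $A_0$, and at
least $\frac23-0.1$ on $A_1$. These probabilities differ by more than $0.1$,
which is impossible. Therefore $\lambda b\le40(\rho+1)\le80\rho$, that is,
$\rho\sqrt r\ge b\sqrt k/400$. Lemma~\ref{lem:block} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

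Let $k=\lfloor n/\Lambda^2\rfloor$ and $N=\lceil e^k\rceil$. If $c$ is small
enough, then $n$ exceeds any given constant and
\begin{equation}\label{eq:k}
  \frac{n}{2\Lambda^2}\le k\le\frac n4,\qquad
  k\ge\frac{\sqrt n}2,\qquad k\ge1000\,r\Lambda^2 .
\end{equation}
For unit vectors $\theta_1,\dots,\theta_N$ to be chosen below, let
\[
  B=\conv\big(\{\pm\theta_1,\dots,\pm\theta_N\}\cup\{x:|x|\le1/\Lambda\}\big).
\]
Its norm satisfies $|x|\le\norm{x}\le\Lambda|x|$, so
$\sC(B),\sT(B)\le\Lambda$. The input $A$ will be an orthogonal projection of
rank $k$, for which convexity gives
$\opt(A)=\max\{\Lambda^{-2},\max_j|A\theta_j|^2\}$.

\paragraph{A null distribution}
Under $\P_0$, let $A$ be a uniformly random projection of rank $k$. A fixed unit
vector $\theta_j$ has $|A\theta_j|^2\ge10k/n$ with probability at most $e^{-3k}$
\citep[Lemma~2.2]{DG03}. Hence, for any choice of the $\theta_j$,
\begin{equation}\label{eq:null}
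  \P_0\big(\opt(A)\le10/\Lambda^2\big)\ge0.99 .
\end{equation}
On the same probability space, let $\theta=(a_1+a_0)/\sqrt2$, where given $A$
the vectors $a_1$ and $a_0$ are independent and uniform on the unit spheres of
its range and kernel. Then $|A\theta|^2=\frac12$, and $\theta$ is uniform on the
sphere of $\R^n$.

\paragraph{What the transcript reveals about $\theta$}
Fix a deterministic algorithm. A query $w$ reveals the vector $Aw$ in the range
and the vector $w-Aw$ in the kernel. The action of $A$ on the span of the
revealed vectors is known, so we may assume that the algorithm makes exactly $r$
nonzero queries, each orthogonal to that span. Almost surely it then finds $r$
orthonormal vectors in the range and $r$ in the kernel, which we collect in
$V=[V_1\ V_0]\in\R^{n\times2r}$. Given the transcript, the restriction of $A$ to
the orthogonal complement of these vectors is a uniformly random projection of
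rank $k-r$.

The first $j$ coordinates of a uniform unit vector in $\R^d$ have density
\[
  p_{d,j}(z)=c_{d,j}\,(1-|z|^2)_+^{(d-j-2)/2},\qquad
  c_{d,j}=\frac{\Gamma(d/2)}{\pi^{j/2}\,\Gamma((d-j)/2)} .
\]
Given the transcript, $z=(z_1,z_0)=V^T\theta$ has density
$2^rp_{k,r}(\sqrt2z_1)\,p_{n-k,r}(\sqrt2z_0)$, and the law of $\theta$ is
invariant under rotations that fix $V$. The conditional density of $\theta$ with
respect to the uniform measure is therefore $\psi(V^T\theta)$, where
\[
  \psi(z)=\frac{2^r\,p_{k,r}(\sqrt2z_1)\,p_{n-k,r}(\sqrt2z_0)}{p_{n,2r}(z)} .
\]
Let $\delta=50r/k$, which is at most $\frac18$. The conditional mean of $|z|^2$
is at most $r/k$, so $|z|^2\le\delta$ with conditional probability at least
$0.98$. Let $\chi$ equal $1$ on $[0,\delta]$, vanish on $[2\delta,\infty)$ and
be linear in between, and put $F(z)=\psi(z)\chi(|z|^2)$. Then $0\le F\le\psi$,
and $\int F(V^T\theta)\,d\theta\ge0.98$ for every $V$, where $d\theta$ is the
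uniform probability measure on the sphere.

The constant $c_{d,r}$ increases with $d$, so
$c_{n,2r}=c_{n,r}c_{n-r,r}\ge c_{k,r}c_{n-k,r}$. Using \eqref{eq:k}, we get
\[
  F\le2^r(1-2\delta)^{-n/2}\le2^re^{2\delta n}\le e^{201r\Lambda^2}
  \le H:=e^{k/4}.
\]
On $|z|^2\le\frac14$ the gradient of $\log\psi$ has norm $O(n)$, and the slope
of $\chi$ is at most $n$ in magnitude. Thus $F$ is $O(nH)$-Lipschitz.

\paragraph{Choosing the body}
Draw the $\theta_j$ independently and uniformly. For a fixed $V$, Hoeffding's
inequality shows that $\frac1N\sum_jF(V^T\theta_j)<0.95$ with probability at
most $\exp(-\Omega(N/H^2))=\exp(-\Omega(e^{k/2}))$. Let $\zeta=c'/(nH)$ for a
small universal constant $c'$. The $n\times2r$ matrices with orthonormal columns
have a $\zeta$-net in operator norm of size at most
$(3/\zeta)^{2nr}=\exp(O(n^3))$. Since $k\ge\sqrt n/2$ and $n$ is large, a union
bound shows that some choice of the $\theta_j$ makes the average at least $0.95$
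at every point of the net. Fix this choice, which does not depend on the
algorithm.

Let $\omega$ be the density, with respect to $d\theta$, of a uniform point in
the spherical cap of radius $\zeta$ around a uniformly chosen $\theta_j$. By the
Lipschitz bound on $F$,
\begin{equation}\label{eq:design}
  \int\omega(\theta)\,F(V^T\theta)\,d\theta\ge0.9\qquad\text{for every }V .
\end{equation}

\paragraph{A planted distribution}
Define $\P_1$ by $d\P_1=\omega(\theta)\,d\P_0$. Under $\P_1$ the vector $\theta$
lies within $\zeta$ of some $\theta_j$, so
$\opt(A)\ge(1/\sqrt2-\zeta)^2\ge\frac13$. For any event $\cE$ determined by the
transcript, \eqref{eq:design} and $\psi\ge F$ give
\[
  \P_1(\cE)=\E_0\Big[\I_{\cE}\int\omega(\theta)\,\psi(V^T\theta)\,d\theta\Big]
  \ge0.9\,\P_0(\cE).
\]
Averaging over internal randomness extends this inequality to randomized
algorithms. Let $\cE$ be the event that an $(r,\rho)$-estimator outputs at most
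$10/\Lambda^2$. By \eqref{eq:null} we have $\P_0(\cE)\ge\frac23-0.01$, and so
$\P_1(\cE)>\frac13$. Under $\P_1$, the output is also at least $1/(3\rho)$ with
probability at least $\frac23$. The two events intersect, which gives
$1/(3\rho)\le10/\Lambda^2$. \qed

\begin{thebibliography}{99}\small

\bibitem[Allen-Zhu and Li(2017)]{AL17}
Z.~Allen-Zhu and Y.~Li. Follow the compressed leader: Faster online learning of
eigenvectors and faster MMWU. In \emph{ICML}, 2017.

\bibitem[Alon and Naor(2006)]{AN06}
N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality.
\emph{SIAM J. Comput.}, 35, 2006.

\bibitem[Arora and Kale(2007)]{AK07}
S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite
programs. In \emph{STOC}, 2007.

\bibitem[Ball et~al.(1994)]{BCL94}
K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness
inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.

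\bibitem[Beck and Teboulle(2009)]{BT09}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for
linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.

\bibitem[Bhaskara and Vijayaraghavan(2011)]{BV11}
A.~Bhaskara and A.~Vijayaraghavan. Approximating matrix $p$-norms. In
\emph{SODA}, 2011.

\bibitem[Bhatia(1997)]{Bhatia97}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Bhattiprolu et~al.(2018)]{BGGLT18}
V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani. Approximating
operator norms via generalized Krivine rounding. arXiv:1804.03644, 2018.

\bibitem[Bhattiprolu et~al.(2021)]{BLN21}
V.~Bhattiprolu, E.~Lee, and A.~Naor. A framework for quadratic form maximization
over convex sets through nonconvex relaxations. In \emph{STOC}, 2021.

\bibitem[Boyd(1974)]{Boyd74}
D.~W. Boyd. The power method for $\ell^p$ norms. \emph{Linear Algebra Appl.}, 9,
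1974.

\bibitem[Brand\~ao et~al.(2026)]{BDGV26}
F.~G.~S.~L. Brand\~ao, A.~M. Dalzell, A.~Gily\'en, and F.~Vasconcelos. Solving
sparse SDPs in sublinear time: A classical algorithm inspired by the quantum OR
lemma. arXiv:2609.40302, 2026.

\bibitem[Carmon et~al.(2019)]{CDST19}
Y.~Carmon, J.~C. Duchi, A.~Sidford, and K.~Tian. A rank-1 sketch for matrix
multiplicative weights. arXiv:1903.02675, 2019.

\bibitem[Dasgupta and Gupta(2003)]{DG03}
S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and
Lindenstrauss. \emph{Random Structures Algorithms}, 22, 2003.

\bibitem[Derezi\'nski et~al.(2026)]{DEM26}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of
$Ax=b$. arXiv:2602.04842, 2026.

\bibitem[Diakonikolas and Guzm\'an(2020)]{DG20}
J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex
optimization. \emph{J. Mach. Learn. Res.}, 21, 2020.

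\bibitem[Guzm\'an and Nemirovski(2015)]{GN15}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth
convex optimization. \emph{J. Complexity}, 31, 2015.

\bibitem[Higham(1992)]{Higham92}
N.~J. Higham. Estimating the matrix $p$-norm. \emph{Numer. Math.}, 62, 1992.

\bibitem[Khot and Naor(2012)]{KN12}
S.~Khot and A.~Naor. Grothendieck-type inequalities in combinatorial
optimization. \emph{Comm. Pure Appl. Math.}, 65, 2012.

\bibitem[Kuczy\'nski and Wo\'zniakowski(1992)]{KW92}
J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the
power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal.
Appl.}, 13, 1992.

\bibitem[Kwapie\'n(1972)]{Kwapien72}
S.~Kwapie\'n. Isomorphic characterizations of inner product spaces by orthogonal
series with vector valued coefficients. \emph{Studia Math.}, 44, 1972.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
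M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lee and Padmanabhan(2019)]{LP19}
Y.~T. Lee and S.~Padmanabhan. An $\widetilde O(m/\varepsilon^{3.5})$-cost
algorithm for semidefinite programs with diagonal constraints.
arXiv:1903.01859, 2019.

\bibitem[Milman and Pisier(1986)]{MP86}
V.~D. Milman and G.~Pisier. Banach spaces with a weak cotype 2 property.
\emph{Israel J. Math.}, 54, 1986.

\bibitem[Naor et~al.(2014)]{NRV14}
A.~Naor, O.~Regev, and T.~Vidick. Efficient rounding for the noncommutative
Grothendieck inequality. \emph{Theory Comput.}, 10, 2014.

\bibitem[Nemirovski et~al.(1999)]{NRT99}
A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over
intersection of ellipsoids with common center. \emph{Math. Program.}, 86, 1999.

\bibitem[Nesterov(1998)]{Nesterov98}
Y.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization.
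\emph{Optim. Methods Softw.}, 9, 1998.

\bibitem[Pisier(1980)]{Pisier80}
G.~Pisier. Un th\'eor\`eme sur les op\'erateurs lin\'eaires entre espaces de
Banach qui se factorisent par un espace de Hilbert. \emph{Ann. Sci. \'Ecole
Norm. Sup.}, 13, 1980.

\bibitem[Pisier(1986)]{Pisier86}
G.~Pisier. \emph{Factorization of Linear Operators and Geometry of Banach
Spaces}. American Mathematical Society, 1986.

\bibitem[Shalev-Shwartz(2012)]{Shalev12}
S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Found.
Trends Mach. Learn.}, 4, 2012.

\bibitem[Simchowitz et~al.(2018)]{SER18}
M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds
for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.

\bibitem[Stein(1981)]{Stein81}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9, 1981.

\bibitem[Tomczak-Jaegermann(1974)]{TJ74}
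N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher
averages of trace classes $S_p$. \emph{Studia Math.}, 50, 1974.

\bibitem[Tropp(2009)]{Tropp09}
J.~A. Tropp. Column subset selection, matrix factorization, and eigenvalue
optimization. In \emph{SODA}, 2009.

\end{thebibliography}
\end{document}
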